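\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\diag}{\mathrm{diag}}

\title{A short proof of the outlier theorem for precision matrices
of autoregressive processes with structural changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the coefficient of a first-order autoregression changes on a few short,
well separated intervals, its precision matrix can have eigenvalues outside the
bulk spectrum. Yang (2021) identified their limits with the zeros of explicit
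determinants. We prove this theorem by counting signs. One block elimination
removes the unchanged time points, a geometric sequence evaluates the matrix
that remains, and Sylvester's law of inertia gives the limit of each edge
eigenvalue. The argument uses real linear algebra only and treats any number of
changes at once.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Consider observations $y_1,\dots,y_n$ from the AR$(1)$ recursion
\begin{equation}\label{eq:model}
y_t=\rho_t y_{t-1}+\xi_t,\qquad
\rho_t=\rho+\sum_{j=1}^m\varepsilon_j\mathbf 1_{E_j}(t),\qquad y_0=0,
\end{equation}
where the $\xi_t$ are uncorrelated with mean zero and variance one. The numbers
$m\ge0$, $\rho\in(-1,1)\setminus\{0\}$ and $\varepsilon_j\ne0$ are fixed. The
intervals $E_j=\{k_j,\dots,k_j+h_j-1\}\subset\{1,\dots,n\}$ are disjoint, are
numbered from left to right, and may depend on $n$. Following \citet{Yang}, we
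speak of the \emph{null model} if $m=0$ and of the \emph{structural change
model} (SCM) otherwise.

Let $A_n$ be the precision matrix, that is, the inverse of the covariance matrix
of $(y_1,\dots,y_n)^\top$. Eigenvalues of symmetric matrices are ordered as
$\lambda_1\ge\lambda_2\ge\cdots$, and
$\mu_{A_n}=n^{-1}\sum_i\delta_{\lambda_i(A_n)}$ is the empirical spectral
distribution. For $r\in\R$, let $\mu_r$ be the law of $1+r^2-2r\cos U$ with $U$
uniform on $[0,\pi]$. The support of $\mu_\rho$ is
\[
[a,b]=\big[(1-|\rho|)^2,\,(1+|\rho|)^2\big].
\]
Yang's starting point is that short changes are invisible in the bulk of the
spectrum.

\begin{theorem}[\citealp{Yang}, Theorems 1.1 and 2.1]\label{thm:bulk}
If $h_j/n\to\tau_j$ for every $j$, then $\mu_{A_n}$ converges weakly to
$(1-\sum_j\tau_j)\mu_\rho+\sum_j\tau_j\mu_{\rho+\varepsilon_j}$. In particular,
the limit is $\mu_\rho$ if all $h_j=o(n)$.
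\end{theorem}

Short changes may still be seen in the extreme eigenvalues.

\begin{defin}\label{def:out}
Suppose that $\mu_{A_n}\to\mu_\rho$. A real number $z\notin[a,b]$ is an
\emph{outlier} if $\lambda_i(A_n)\to z$ or $\lambda_{n+1-i}(A_n)\to z$ for some
fixed $i\in\N$. The number of such $i$ is its \emph{multiplicity}. The set of
outliers is written $\out(\{A_n\})$.
\end{defin}

In all statements about outliers we make Yang's assumption that
\begin{equation}\label{eq:sep}
h_1,\dots,h_m\ge1\text{ are fixed}\quad\text{and}\quad
\Delta_n:=\min_{0\le j\le m}(k_{j+1}-k_j)\to\infty,
\end{equation}
where $k_0=0$ and $k_{m+1}=n$. The function
\begin{equation}\label{eq:f}
f(x)=1+\rho^2-\rho(x+x^{-1})
\end{equation}
maps $\{x\in(-1,1):\rho x>0\}$ bijectively onto $(-\infty,a)$, and
$\{x\in(-1,1):\rho x<0\}$ bijectively onto $(b,\infty)$. For real
$z\notin[a,b]$ we write $x=x(z)$ for the solution of $f(x)=z$ with $0<|x|<1$.
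Put $r_j=\rho+\varepsilon_j$ and $\kappa_j=r_j^2-\rho^2$, and define the
tridiagonal matrix of order $h_j+1$
\begin{equation}\label{eq:H}
H_j(z)=\begin{pmatrix}
\kappa_j+\rho x^{-1}&-r_j&&&\\
-r_j&\beta_j&\ddots&&\\
&\ddots&\ddots&\ddots&\\
&&\ddots&\beta_j&-r_j\\
&&&-r_j&\rho x^{-1}
\end{pmatrix},\qquad \beta_j=\kappa_j+\rho(x+x^{-1}).
\end{equation}
The entry $\beta_j$ occurs $h_j-1$ times. If $r_j\neq0$, then $H_j(z)/r_j$ is
Yang's matrix $M_{h_j+1}(z)$; the normalization \eqref{eq:H} also allows
$r_j=0$. The main theorem is the following.

\begin{theorem}\label{thm:main}
Under \eqref{eq:sep},
\begin{equation}\label{eq:main}
\out(\{A_n\})=\bigcup_{j=1}^m\{z\in\R\setminus[a,b]:\det H_j(z)=0\},
\end{equation}
and an outlier $z$ has multiplicity $\sum_j\dim\ker H_j(z)$. For every fixed
$i$, the eigenvalue $\lambda_i(A_n)$ converges either to $b$ or to an outlier
above $b$, and $\lambda_{n+1-i}(A_n)$ converges either to $a$ or to an outlier
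below $a$.
\end{theorem}

This contains the determinantal equation for one interval and the union formula
for several intervals \citep[Theorems 3.2 and 3.3]{Yang}. The closed form for a
change at one time point \citep[Theorem 3.1]{Yang} follows by solving a
quadratic equation.

Yang's proof, the only earlier one that we know, adapts the low-rank
perturbation method of \citet{BGN}. It diagonalizes a Toeplitz approximation to
$A_n$ and also the perturbation, replaces the resulting trigonometric sums by
integrals, and evaluates these by residues. The one-point case takes seven
steps. Further arguments, including the inversion of the matrix of integrals,
treat one interval and then several. Related determinants are familiar from the
theory of Jacobi matrices, as perturbation determinants and Jost functions
\citep{KS,DS}, and limiting spectra of Toeplitz band matrices with a perturbed
entry were studied by \citet{BES}. A proof through determinants must pass from
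convergence of functions to convergence of their zeros, for instance by
Hurwitz's theorem, and must then match the zeros with the ordered eigenvalues in
Definition~\ref{def:out}.

We instead count the eigenvalues beyond a fixed real number $z$. The unchanged
time points contribute a definite block to $A_n-zI$, so eliminating them does
not affect the count. What remains is a matrix of fixed size that tends to
$H_1(z)\oplus\dots\oplus H_m(z)$. The matrices \eqref{eq:H} thus appear
directly, with no integral or determinant to evaluate, and pointwise convergence
in $z$ is enough.

The ingredients are classical. The inertia formula for a Schur complement is due
to \citet{Hay}, and counting eigenvalues through a condensed matrix is the idea
behind the algorithm of \citet{WW}. Monotone eigenvalue branches of a Schur
complement are central to the Feshbach--Schur method; see
\citet[Proposition 1.4]{DSS}. Our geometric sequence is the free Jost solution.
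The contribution here is to combine these ideas into a short proof of Yang's
theorem.

Section~\ref{sec:bulk} records the form of $A_n$ and proves
Theorem~\ref{thm:bulk}. Section~\ref{sec:out} derives the special cases of
Theorem~\ref{thm:main}, which is proved in Section~\ref{sec:proof}.
Section~\ref{sec:end} closes with two extensions.

\section{Limiting spectral distribution}\label{sec:bulk}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $X\preceq Y$ if
$Y-X$ is positive semidefinite. We use three textbook facts about real symmetric
matrices \citep[Chapter 4]{HJ}.
\begin{itemize}
\item \emph{Weyl.} If $X\preceq Y$, then $\lambda_i(X)\le\lambda_i(Y)$ for all
$i$. Consequently, $|\lambda_i(X)-\lambda_i(Y)|\le\|X-Y\|$ for any $X$ and $Y$.
\item \emph{Sylvester.} If $T$ is invertible, then $X$ and $T^\top XT$ have
equally many positive eigenvalues and equally many negative eigenvalues.
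\item \emph{Cauchy.} Deleting a row and the corresponding column changes the
number of eigenvalues in any half-line by at most one.
\end{itemize}

\begin{lemma}\label{lem:A}
The matrix $A_n$ is symmetric and tridiagonal, with
\begin{equation}\label{eq:A}
[A_n]_{t-1,t-1}=1+\rho_t^2,\quad [A_n]_{t-1,t}=-\rho_t\quad(2\le t\le n),
\qquad [A_n]_{n,n}=1.
\end{equation}
If $|\rho_t|\le|\rho|$ for all $t$, then $aI\preceq A_n\preceq bI$.
\end{lemma}

\begin{proof}
Define $L$ by $(Lv)_t=v_t-\rho_tv_{t-1}$, with $v_0=0$. Since $Ly=\xi$ has
covariance $I$, we have $A_n=L^\top L$, which gives \eqref{eq:A}. If all
$|\rho_t|\le|\rho|$, then $\|Lv-v\|\le|\rho|\,\|v\|$, and so
$a\|v\|^2\le\|Lv\|^2\le b\|v\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bulk}}

The $E_j$ and the stretches around them partition $\{1,\dots,n\}$ into at most
$2m+1$ intervals on which $\rho_t$ is constant. Delete from $A_n$ the last row
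and column of each interval. By \eqref{eq:A}, the result is block diagonal. An
interval of length $\ell$ with coefficient $r$ leaves a tridiagonal block of
order $\ell-1$, with diagonal entries $1+r^2$ and off-diagonal entries $-r$. The
vectors $(\sin(\pi it/\ell))_{t=1}^{\ell-1}$ are eigenvectors of this block, with
eigenvalues $1+r^2-2r\cos(\pi i/\ell)$, $1\le i<\ell$. Their empirical
distribution tends to $\mu_r$ as $\ell\to\infty$, by convergence of Riemann
sums. Blocks of bounded length have vanishing weight, and by Cauchy's theorem the
deletions change the eigenvalue counting function by at most $2m+1$. The theorem
follows. \qed

\medskip
Under \eqref{eq:sep} the limit is $\mu_\rho$, which gives positive mass to every
neighborhood of $a$ and of $b$. Hence, for every fixed $i$,
\begin{equation}\label{eq:edge}
\liminf_{n\to\infty}\lambda_i(A_n)\ge b
\quad\text{and}\quad
\limsup_{n\to\infty}\lambda_{n+1-i}(A_n)\le a.
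\end{equation}

\section{Outliers of the null model and the SCM}\label{sec:out}

The results of this section are not used in the proof of
Theorem~\ref{thm:main}.

\subsection{Models without outliers}

\begin{corollary}\label{cor:null}
If $m=0$, or more generally if $|r_j|\le|\rho|$ for all $j$, then
$\out(\{A_n\})=\emptyset$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:A}, the spectrum of every $A_n$ lies in $[a,b]$.
\end{proof}

This proves Theorem 1.2 and the first assertion of Theorem 3.1 in \citet{Yang}.

\subsection{A change at one time point}

The next result is the second assertion of Theorem 3.1 in \citet{Yang}, without
the hypothesis $\rho r_1>0$ made there.

\begin{corollary}\label{cor:single}
Let $m=h_1=1$ and $|r_1|>|\rho|$, and set
\[
x_\pm=\frac{\rho\kappa_1\pm\sqrt{\rho^2\kappa_1^2+4\rho^2r_1^2}}{2r_1^2}.
\]
The outliers are exactly $f(x_+)$ and $f(x_-)$, each of multiplicity one. If
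$\rho>0$, then $f(x_+)<a$ and $f(x_-)>b$. If $\rho<0$, the two exchange places.
\end{corollary}

\begin{proof}
The quadratic $x^2\det H_1(f(x))=\rho^2+\rho\kappa_1x-r_1^2x^2$ has roots
$x_\pm$. It is positive at $0$ and equals $-\kappa_1(1\mp\rho)<0$ at $\pm1$.
Hence $-1<x_-<0<x_+<1$. At either root, $H_1$ is a nonzero singular $2\times2$
matrix, so its kernel has dimension one. Apply Theorem~\ref{thm:main}, and
recall that $f(x)<a$ exactly when $\rho x>0$.
\end{proof}

\subsection{Changes on one or several intervals}

Let $A_n^{(j)}$ be the precision matrix of the model in which only the $j$th
change is kept. We recover Theorems 3.2 and 3.3 of \citet{Yang}.

\begin{corollary}
A real number $z\notin[a,b]$ is an outlier of $\{A_n^{(j)}\}$ if and only if
$\det H_j(z)=0$. Moreover, $\out(\{A_n\})=\bigcup_j\out(\{A_n^{(j)}\})$, and
multiplicities add.
\end{corollary}

\begin{proof}
Each submodel satisfies \eqref{eq:sep}. Apply Theorem~\ref{thm:main} to the
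submodels and to the full model.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

For $m=0$ the theorem follows from Lemma~\ref{lem:A} and \eqref{eq:edge}, so let
$m\ge1$. There are three steps: we eliminate the unchanged time points, find the
limit of the remaining matrix, and compare signs.

\subsubsection*{Step 1: elimination}

Call $\{k_j-1,\dots,k_j+h_j-1\}$ the $j$th \emph{window}. By \eqref{eq:sep}, for
large $n$ the windows are disjoint and their complement consists of $m+1$
intervals, the \emph{gaps}, whose smallest length $g_n$ tends to infinity. Take
$n$ so large that $g_n\ge2$. Listing the $d=\sum_j(h_j+1)$ window indices first,
write
\[
A_n=\begin{pmatrix}D&V^\top\\V&C\end{pmatrix}.
\]
The $d\times d$ matrix $D$ does not depend on $n$. By \eqref{eq:A}, a changed
coefficient affects only entries of $D$. Thus $C$ is a principal submatrix of
the precision matrix of the null model, and Lemma~\ref{lem:A} gives
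\begin{equation}\label{eq:C}
aI\preceq C\preceq bI.
\end{equation}
For real $z\notin[a,b]$, put $G=(C-zI)^{-1}$ and $S_n(z)=D-zI-V^\top GV$. Then
\[
T^\top(A_n-zI)T=\begin{pmatrix}S_n(z)&0\\0&C-zI\end{pmatrix},
\qquad T=\begin{pmatrix}I&0\\-GV&I\end{pmatrix}.
\]
The block $C-zI$ is negative definite for $z>b$ and positive definite for $z<a$.
Counting positive eigenvalues in the first case and negative ones in the second,
we obtain from Sylvester's law
\begin{align}
\lambda_i(A_n)>z&\iff i\le d\ \text{ and }\ \lambda_i(S_n(z))>0
&&(z>b),\label{eq:right}\\
\lambda_{n+1-i}(A_n)<z&\iff i\le d\ \text{ and }\ \lambda_{d+1-i}(S_n(z))<0
&&(z<a).\label{eq:left}
\end{align}

\subsubsection*{Step 2: the limit of $S_n(z)$}

Each endpoint $s$ of a window has exactly one neighbor $s'$ in a gap. Column $s$
of $V$ is $-\rho e_{s'}$, where $e_{s'}$ is a coordinate vector, and all other
columns of $V$ vanish.

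Let $g$ be the length of the gap containing $s'$. Let $u_s$ have the entries
$x,x^2,\dots,x^g$ along this gap, starting at $s'$, and zeros on the other gaps.
On the gap, $C-zI$ has off-diagonal entries $-\rho$ and diagonal entries
$1+\rho^2-z=\rho(x+x^{-1})$, except that $\rho^2$ is subtracted at the index
$n$. Therefore $(C-zI)u_s$ equals $\rho$ at $s'$, equals $\rho x^{g+1}$ or
$\rho x^{g+1}-\rho^2x^g$ at the far end of the gap, and vanishes elsewhere.
Multiplying by $G$ and using \eqref{eq:C}, we get
\[
\|u_s-\rho Ge_{s'}\|\le2|x|^g\|G\|\le\frac{2|x|^{g_n}}{\operatorname{dist}(z,[a,b])}.
\]
For endpoints $s$ and $t$, the entry $u_s(t')$ is $x$ if $t=s$, and is $x^g$ or
$0$ otherwise. Hence
\[
[V^\top GV]_{t,s}=\rho^2e_{t'}^\top Ge_{s'}
=\rho x\,\mathbf 1_{\{t=s\}}+O(|x|^{g_n}).
\]
If $\Pi$ is the diagonal matrix with ones at the endpoints of the windows and
zeros elsewhere, this says that
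\begin{equation}\label{eq:limit}
S_n(z)=H(z)+O(|x|^{g_n}),\qquad H(z):=D-zI-\rho x\,\Pi,
\end{equation}
with a constant that is locally bounded in $z\notin[a,b]$.

The matrix $D$ is block diagonal. Its $j$th block has off-diagonal entries
$-r_j$ and diagonal $(1+r_j^2,\dots,1+r_j^2,1+\rho^2)$. Subtracting $z=f(x)$
from each diagonal entry, and $\rho x$ from the first and last, gives
\eqref{eq:H}. Thus
\[
H(z)=H_1(z)\oplus\dots\oplus H_m(z).
\]

\subsubsection*{Step 3: comparison of signs}

Since $f'(x)=\rho(x^{-2}-1)$ has the sign of $\rho$, the function
$z\mapsto\rho x(z)$ is increasing on each of $(-\infty,a)$ and $(b,\infty)$. For
$z<z'$ in the same half-line, therefore,
\begin{equation}\label{eq:mono}
H(z')\preceq H(z)-(z'-z)I.
\end{equation}
By Weyl's inequality, for $i\le d$ the function $z\mapsto\lambda_i(H(z))$ is
continuous and strictly decreasing on $(b,\infty)$, and tends to $-\infty$. Let
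$\zeta_i$ be its zero there, or $\zeta_i=b$ if it has none. In both cases the
function is positive on $(b,\zeta_i)$ and negative on $(\zeta_i,\infty)$.

By \eqref{eq:limit}, $\lambda_i(S_n(z))\to\lambda_i(H(z))$ for each $z>b$. So
\eqref{eq:right} shows that, for fixed $z$ and all large $n$,
\[
\lambda_i(A_n)>z\quad\text{if }b<z<\zeta_i,
\qquad
\lambda_i(A_n)\le z\quad\text{if }z>\zeta_i.
\]
Together with \eqref{eq:edge}, this proves $\lambda_i(A_n)\to\zeta_i$. For
$i>d$, \eqref{eq:right} and \eqref{eq:edge} give $\lambda_i(A_n)\to b$.

On $(-\infty,a)$, the function $\lambda_{d+1-i}(H(z))$ is continuous and strictly
decreasing, and tends to $+\infty$ as $z\to-\infty$. The same comparison, with
\eqref{eq:left} in place of \eqref{eq:right}, shows that $\lambda_{n+1-i}(A_n)$
tends to its zero, or to $a$ if it has no zero or if $i>d$.

Thus the number of edge eigenvalues converging to a given $z\notin[a,b]$ is the
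number of zero eigenvalues of $H(z)$, which is $\sum_j\dim\ker H_j(z)$. This
proves the theorem. \qed

\section{Concluding remarks and extensions}\label{sec:end}

The same formulas give a rate of convergence and decide exactly when outliers
exist.

\begin{remark}
An edge eigenvalue that converges to an outlier $\zeta$ does so with error at
most $c^{\Delta_n}$ for large $n$, for every $c\in(|x(\zeta)|,1)$. Indeed, let
$\zeta=\zeta_i>b$ and $z_\pm=\zeta\pm c^{\Delta_n}$. By \eqref{eq:mono},
$\lambda_i(H(z_-))\ge c^{\Delta_n}$ and $\lambda_i(H(z_+))\le-c^{\Delta_n}$.
Since $g_n=\Delta_n+O(1)$, the error in \eqref{eq:limit} at $z_\pm$ is
$o(c^{\Delta_n})$. Hence \eqref{eq:right} gives $z_-<\lambda_i(A_n)\le z_+$. For
$\zeta<a$, use \eqref{eq:left}.
\end{remark}

Corollary~\ref{cor:null} shows that a structural change need not produce an
outlier. Its condition is sharp for changes of every length.

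\begin{corollary}
If $|r_j|>|\rho|$ for some $j$, then there is an outlier on each side of
$[a,b]$.
\end{corollary}

\begin{proof}
As $z$ approaches $a$ or $b$ from outside, $\rho x$ and $\rho/x$ tend to a common
value $w=\pm|\rho|$. The quadratic form of $H_j(z)$ then tends to
\[
\sum_{i=1}^{h_j}Q(v_{i-1},v_i),\qquad Q(p,q)=(\kappa_j+w)p^2-2r_jpq+wq^2.
\]
The determinant of $Q$ is $\kappa_j(w-1)<0$, so $Q(1,\theta)$ takes both signs.
Choosing $v_i=\theta^i$ shows that the sum takes both signs too. Hence $H_j(z)$
has eigenvalues of both signs near either edge. By \eqref{eq:mono}, it is
negative definite for large positive $z$ and positive definite for large
negative $z$. By continuity it is singular somewhere on each half-line, and
Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
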